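# ZO-LS: A Near-Optimal Zeroth-Order Method for Convex Optimization with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the high-dimensional min-max error of non-smooth stochastic convex optimization in $\mathbb R^d$ when $M$ machines each make $K$ two-point function queries in each of $R$ communication rounds. The error is that of a sequential method with $KR\min\{M,M^\star\}$ queries, where $M^\star=\max\{d/K,\ R\sqrt{d/K},\ R\}$. In particular, $M$ rounds always suffice for a nearly linear speedup. Unlike in the first-order setting, the better of minibatching and using one machine can therefore be polynomially suboptimal. The upper bound comes from a method called zeroth-order local sampling (ZO-LS), in which each machine runs a Markov chain around a common anchor and reports its average iterate. The lower bound holds for all randomized algorithms, including when $K$ is of order $d$ or larger. It rests on a large-deviation inequality for adaptive nonlinear measurements.

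## 1 Introduction

This paper studies the stochastic convex program

$$\min_{x\in\mathcal X}\ F(x):=\mathbb E_\xi f(x;\xi),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ lies in the ball of radius $B$ and each loss $f(\cdot;\xi)$ is $G$-Lipschitz. Gradients are unavailable. A query names two points and receives their losses on one fresh sample. Such *two-point feedback* arises in simulation-based optimization, in bandit learning, and in training models by forward passes only.

### 1.1 Zeroth-Order Stochastic Optimization

Sequential methods estimate a gradient by a finite difference along a random direction [1], [2]. With $Q\ge d$ queries, the optimal error is $\Theta(GB\sqrt{d/Q})$ [3], [4]. The factor $d$ in the query complexity makes it attractive to spread the queries over many machines.

### 1.2 Intermittent Communication

In the intermittent communication model [5], each of $M$ machines makes $K$ adaptive queries between consecutive communications, for $R$ rounds. A method has a *linear speedup* if it attains the sequential error for $Q=MKR$.

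There are two baselines. A single machine [4] attains

$$O\big(GB\sqrt{d/(KR)}\big).\tag{2}$$

Minibatching spends all $MK$ queries of a round on one gradient estimate. Combined with plain SGD, or with accelerated SGD on a smoothed objective [4], [7], [8], it attains

$$O\Big(GB\Big[\sqrt{d/(MKR)}+\min\big\{R^{-1/2},\ d^{1/4}/R\big\}\Big]\Big).\tag{3}$$

For smooth objectives with stochastic gradients, Woodworth et al. [6] proved that the better of the two corresponding baselines is optimal up to logarithms. To our knowledge, the same question for two-point feedback has remained open: can local queries and parallelism be exploited together, and by how much?

### 1.3 Our Contributions

Write $D=d/K$ and

$$\Lambda=\min\big\{R^{-1/2},\ D^{1/4}/R,\ D^{1/2}/R\big\}.\tag{4}$$

Our results are listed below and compared with the baselines in Table 1.

- We propose ZO-LS, whose error is $\widetilde O(GB[\sqrt{D/(MR)}+\min\{D^{1/4},D^{1/2}\}/R])$. It needs no smoothness, and each machine sends one vector per round.
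- We prove that every randomized algorithm has error $\Omega(GB\Lambda)$ once $d$ is polynomially large in $R$, $1/\Lambda$ and $\log(MKR)$.
- Together these bounds give the min-max error, and the number of machines that $R$ rounds can use productively.

**Table 1.** Errors for $G=B=1$, up to logarithms. The last column takes $K=d$, $M=R$ and $d$ large.

| | Error | Example |
|---|---|---|
| Single machine [4] | $\sqrt{D/R}$ | $R^{-1/2}$ |
| Minibatch [7], [8] | $\sqrt{D/(MR)}+\min\{R^{-1/2},d^{1/4}/R\}$ | $R^{-1/2}$ |
| Our upper bound | $\min\{1,\sqrt{D/(MR)}\}+\Lambda$ | $R^{-1}$ |
| Our lower bound ($d$ large) | $\min\{1,\sqrt{D/(MR)}\}+\Lambda$ | $R^{-1}$ |

## 2 Preliminary and Related Work

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_S$ for projection onto $S$, and $W_2$ for the quadratic Wasserstein distance. For a random vector, $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$. A solution of (1) is denoted by $x^*$, and $F^*=F(x^*)$. The letters $c,C$ denote positive absolute constants.

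### 2.1 Basic Assumptions

**Assumption 1 (Lipschitz losses).** Each $f(\cdot;\xi)$ is $G$-Lipschitz on $\mathbb R^d$, and $F$ is finite and convex.

**Assumption 2 (Bounded domain).** The set $\mathcal X$ is nonempty, closed, convex and contained in $\{\|x\|\le B\}$.

**Definition 1.** A query is a pair $x,x'\in\mathbb R^d$. Its answer is $(f(x;\xi),f(x';\xi))$ for a fresh independent $\xi$. In an *$(M,K,R)$-algorithm*, each machine makes at most $K$ queries per round. A query may depend on random seeds, on all answers from earlier rounds, and on the same machine's earlier answers in the current round. The output $\widehat x\in\mathcal X$ may depend on everything.

### 2.2 Related Work

Lobanov et al. [9] apply first-order federated methods to a smoothed version of (1). Patel et al. [10] study federated two-point feedback with adversarial losses, where average regret decays as $R^{-1/2}$. Highly parallel methods [11], [12] improve on $R^{-1/2}$ only when $R\gtrsim\sqrt d$. With gradient oracles, recent work treats server acceleration [13], local steps for non-smooth problems [14], and interpolation [15].

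Our algorithm is assembled from known components. Its surrogate objective is the local entropy of Chaudhari et al. [16]. The local chain is the proximal sampler [17], [18]. Gopi et al. [19] showed how to run that sampler from stochastic function differences with a nearly dimension-free number of queries. Lemma 1 is a variant of their step that uses Poisson coins [20]. The server runs Lan's accelerated method [21]. What is new in the upper bound is the resulting trade-off between queries and rounds.

Our hard instance builds on Nemirovski's maximum of hidden linear functions [22] and the wall function of Bubeck et al. [11]. Related functions have been used against noisy gradient oracles [23]. We give each piece a different wall slope and a random offset. Limits of adaptive *linear* sensing are known [24], but our proof needs nonlinear measurements and an exponentially small failure probability.

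## 3 Zeroth-Order Local Sampling

We first normalize the problem. Add the known function $G\operatorname{dist}(x,\mathcal X)$ to every loss. This leaves $F$ unchanged on $\mathcal X$ and at most doubles $G$. After rescaling, we may assume for the upper bound that

$$G=B=1,\qquad F(\Pi_{\mathcal X}x)\le F(x)\quad\text{for all }x\in\mathbb R^d.\tag{5}$$

### 3.1 Anchor Points and Local Chains

Given a temperature $T$, a width $\sigma$ and an anchor $y$, define

$$\Psi(y)=-T\log\mathbb E\,e^{-F(y+\sigma Z)/T},\qquad \pi_y(x)\propto\exp\Big(-\frac{F(x)}T-\frac{\|x-y\|^2}{2\sigma^2}\Big),$$

where $Z\sim N(0,I)$. The mean of $\pi_y$ determines $\nabla\Psi(y)$. Machines that sample from $\pi_y$ therefore estimate the gradient of one fixed smooth convex function. The difference between $\Psi$ and $F$ is paid once, and does not accumulate under acceleration.

The parameters are

$$\ell=\lceil8\log(2dMKR)\rceil,\quad n=\Big\lfloor\frac K{120}\Big\rfloor,\quad \Gamma=\min\Big\{\frac{\sqrt{nd}}\ell,\ d\ell\Big\},\quad T=\frac{\ell}{R\sqrt{n\Gamma}},$$

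$$\tau=\frac{T^2}{4\ell},\quad \sigma^2=\frac{n\tau}\ell,\quad a=\frac{\sigma^2}{\sigma^2+\tau}=\frac n{n+\ell},\quad \lambda=\frac T{\sigma^2}=\frac{4\ell^2}{nT},$$

$$V=\frac{34\ell d}{Mn},\qquad \gamma=\min\Big\{\frac1{4\lambda},\ \frac1{\sqrt{R^3V}}\Big\}.$$

A local step needs a draw from the law $\nu_u\propto e^{-F/T}\cdot N(u,a\tau I)$. Algorithm 1 produces one approximately. Below, $[U]$ denotes $U$ clipped to $[-1,1]$.

**Algorithm 1: Draw$(u)$**

1. Sample $x\sim N(u,a\tau I)$ and $J\sim\mathrm{Poisson}(2)$.
2. Repeat $J$ times independently: sample $x'\sim N(u,a\tau I)$, query $(x,x')$, set $U=(f(x;\xi)-f(x';\xi))/T$, and toss a coin with heads probability $(1-[U])/2$.
3. If all $J$ coins show heads, return $x$. Otherwise go to step 1.

### 3.2 The ZO-LS Algorithm

**Algorithm 2: ZO-LS**

Set $w_0=z_0=0$. Let $\theta_s=2/(s+1)$ for $s<R$, and $\theta_R=0$. For $s=1,\dots,R$:

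1. The server broadcasts $y_s=(1-\theta_s)w_{s-1}+\theta_sz_{s-1}$.
2. Each machine sets $x_0=y_s$. For $k=1,\dots,2n$, it samples $Z_k\sim N(0,I)$ and computes
$$x_k=\mathrm{Draw}\big(y_s+a(x_{k-1}+\sqrt\tau Z_k-y_s)\big).$$
It reports $\frac1n\sum_{k=n+1}^{2n}x_k$. If it would need more than $K$ queries, it stops and reports $y_s$.
3. The server averages the reports into $\bar x_s$ and updates
$$z_s=\Pi_{\{\|z\|\le1\}}\big(z_{s-1}-\gamma s\lambda(y_s-\bar x_s)\big),\qquad w_s=(1-\theta_s)w_{s-1}+\theta_sz_s.$$

The output is $\widehat x=\Pi_{\mathcal X}\bar x_R$.

## 4 Algorithm Analysis

We state the guarantee for ZO-LS, then the lower bound, and finally their consequences. All proofs are in the appendices.

### 4.1 Convergence Properties

Lemmas 1–3 assume (5) and $K\ge120\ell$, so that $n\ge\ell$.

**Lemma 1 (Sampling error).** The output of Draw$(u)$ is within $6e^{-\ell}$ of $\nu_u$ in total variation. Any $2n$ successive calls use at most $K$ queries, except with probability $2e^{-n/2}$.

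**Lemma 2 (Surrogate).** The function $\Psi$ is convex, $1$-Lipschitz and $\lambda$-smooth. If $m(y)$ is the mean of $\pi_y$, then

$$\nabla\Psi(y)=\lambda(y-m(y)),\qquad \mathbb E_{\pi_y}F\le\Psi(y),\qquad \Psi(x^*)\le F^*+T\Gamma.$$

**Lemma 3 (Variance bound).** Suppose each Draw$(u)$ is replaced by an exact sample from $\nu_u$. Let $\beta=(MKR)^{-2}$. A machine's report $\bar x$ at anchor $y$ can be coupled with a vector $\widetilde x$ such that

$$\mathbb E\widetilde x=m(y),\quad \mathbb EF(\widetilde x)\le\Psi(y),\quad \lambda^2\operatorname{Var}\widetilde x\le\frac{16\ell d}n,\quad \lambda^2\mathbb E\|\bar x-\widetilde x\|^2\le\beta^2.$$

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, if $R\ge2$ and $K\ge120\ell$, then ZO-LS satisfies

$$\mathbb EF(\widehat x)-F^*\le CGB\left[\sqrt{\frac{\ell d}{MKR}}+\frac{\min\{\ell^{1/2}D^{1/4},\ \ell^{3/2}D^{1/2}\}}R\right].$$

Unlike the last term of (3), the last term here decreases with $K$. The theorem places no restriction on $d$ or $M$.

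### 4.2 A Matching Lower Bound

When $K$ is of order $d$, one exact linear measurement per query would reveal a hidden direction within one round. The next lemma bounds what can be learned from noisy measurements.

**Lemma 4 (Adaptive measurements).** Let $v$ be uniform on the unit sphere of $\mathbb R^m$, and let $\alpha\le1/16$. A randomized procedure makes at most $J$ observations. Before the $k$-th, it uses its past observations to choose a vector-valued map $h_k$ and a matrix $U_k$ with

$$\|h_k(u)-h_k(u')\|\le\|U_k(u-u')\|\quad\text{for all }u,u'\in\mathbb R^m,\qquad \|U_k\|_F^2\le\alpha m.$$

It then receives $h_k(v)$ plus independent standard Gaussian noise. Finally it outputs a subspace $E$ of dimension at most two. For every $\rho>0$,

$$\mathbb P(\|\Pi_Ev\|>\rho)\le2\exp(4\alpha J-\rho^2m/16).$$

**Theorem 2 (Lower bound).** Let $\mathcal X=\{\|x\|\le B\}$ and $d\ge CR^2\Lambda^{-4}\log(2MKR)$. For every $(M,K,R)$-algorithm, there is a distribution over convex $G$-Lipschitz losses on which

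$$\mathbb EF(\widehat x)-F^*\ge cGB\Lambda.$$

For any fixed $D$, $M$ and $R$, the dimension condition holds once $d=DK$ is large. Thus all three regimes of (4) occur.

### 4.3 Complexity Analysis

Define

$$M^\star=\max\{D,\ R\sqrt D,\ R\},\qquad \varepsilon^\star=\min\left\{1,\ \sqrt{\frac d{KR\min\{M,M^\star\}}}\right\}.$$

**Corollary 1 (Min-max error).** The min-max expected error of $(M,K,R)$-algorithms under Assumptions 1 and 2 is at most $C\ell^{3/2}GB\varepsilon^\star$ for all parameters. It is at least $cGB\varepsilon^\star$ whenever $d\ge CR^2(\varepsilon^\star)^{-4}\log(2MKR)$.

Up to logarithms, the speedup is therefore linear until $M$ reaches $M^\star$, and in high dimension it then saturates. If $MK\le d$, minibatching is already optimal. If $MK$ is much larger than $d$, the threshold for a linear speedup is

$$R=M\min\{1,\sqrt{K/d}\}.$$

Apart from oracle calls and distance computations for $\mathcal X$, a machine running ZO-LS uses $O(d)$ memory and $O(Kd)$ expected operations per round.

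## 5 Conclusions

With two-point feedback, local queries and parallel machines can be used together. We identified the optimal trade-off in high dimension and gave a method that attains it up to logarithms. The logarithmic gap remains open, as does the min-max error when the dimension condition of Corollary 1 fails.

## Appendix A: Proofs of Lemmas 1–3

We use the following standard facts [25], [26].

**(F1)** If $\phi$ is $L$-Lipschitz and $x\sim N(u,s^2I)$, then $\mathbb Ee^{t(\phi(x)-\mathbb E\phi(x))}\le e^{t^2L^2s^2/2}$. If $v$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb Ee^{\langle v,u\rangle}\le e^{\|u\|^2/(2m)}$.

**(F2)** Let $\nu\propto e^{-W}$ on $\mathbb R^d$, with $W$ being $\alpha$-strongly convex. Then $\operatorname{Var}\nu\le d/\alpha$. The Talagrand and log-Sobolev inequalities give
$$W_2^2(\mu,\nu)\le\alpha^{-2}\,\mathbb E_\mu\|\nabla\log(d\mu/d\nu)\|^2.$$

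**(F3)** Marginals of log-concave functions are log-concave.

**Proof of Lemma 1.** Put $A=\mathbb E([U]\mid x)$ and $A_0=\mathbb E(U\mid x)=(F(x)-\mathbb EF(x'))/T$. Given $x$, the coins are independent with heads probability $(1-A)/2$. Averaging over $J$, a trial accepts with probability $q(x)=e^{-1-A}$. The output law is the Gaussian proposal reweighted by $q$, while $\nu_u$ is the proposal reweighted by $q_0=e^{-1-A_0}$.

Since $A\ge-1$, Jensen's inequality gives

$$\mathbb E|q-q_0|\le\mathbb E\big(e^{|A-A_0|}-1\big)\le\mathbb E\big(e^{(|U|-1)_+}-1\big)\le\mathbb Ee^{2\ell(|U|-1)}.$$

For fixed $\xi$, the variable $U$ is a centered $(\sqrt2/T)$-Lipschitz function of $(x,x')$. By (F1), $\mathbb Ee^{\pm2\ell U}\le e^{4\ell^2\tau/T^2}=e^\ell$. Hence $\mathbb E|q-q_0|\le2e^{-\ell}$. Also $\mathbb Eq_0\ge e^{-1}$ by Jensen's inequality. The total variation distance is at most $\mathbb E|q-q_0|/\mathbb Eq_0\le6e^{-\ell}$.

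For the query count, consider the independent Poisson variables of the first $30n$ trials. A trial with $J=0$ always accepts, and the expected number of such trials is $30ne^{-2}>4n$. By Chernoff bounds, except with probability $2e^{-n/2}$, at least $2n$ of these variables vanish and their sum is at most $120n\le K$. ∎

**Proof of Lemma 2.** Convexity follows from (F3), and the Lipschitz bound is inherited from $F$. Differentiating the Gaussian kernel gives

$$\nabla\Psi(y)=\lambda(y-m(y)),\qquad \nabla^2\Psi(y)=\lambda\big(I-\sigma^{-2}\operatorname{Cov}\pi_y\big)\preceq\lambda I.$$

For a probability measure $\mu$ with finite mean,

$$\mathbb E_\mu F+T\,\mathrm{KL}\big(\mu\,\|\,N(y,\sigma^2I)\big)=\Psi(y)+T\,\mathrm{KL}(\mu\,\|\,\pi_y).$$

Taking $\mu=\pi_y$ gives $\mathbb E_{\pi_y}F\le\Psi(y)$. Taking $y=x^*$ and $\mu=N(x^*,r^2\sigma^2I)$ with $0<r\le1$ gives

$$\Psi(x^*)-F^*\le r\sigma\sqrt d+Td\log(1/r).$$

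Here $\sigma=T\sqrt n/(2\ell)$. The choice $r=1$ bounds the right side by $T\sqrt{nd}/\ell$, and $r=n^{-1/2}$ bounds it by $Td\ell$. ∎

**Proof of Lemma 3.** An exact step is a Gibbs sweep for the pair $(x,x+\sqrt\tau Z)$ with $x\sim\pi_y$. It therefore preserves $\pi_y$.

The potential of $\nu_u$ is $1/(a\tau)$-strongly convex, and $\nabla\log(d\nu_{u'}/d\nu_u)=(u'-u)/(a\tau)$. By (F2), $W_2(\nu_u,\nu_{u'})\le\|u-u'\|$. Using the same $Z_k$ in two chains shows that each step contracts $W_2$ by the factor $a$.

Couple $(x_k)$ in this way with a stationary chain $(\widetilde x_k)$, and set $\widetilde x=\frac1n\sum_{k=n+1}^{2n}\widetilde x_k$. The first two claims follow from stationarity, convexity and Lemma 2.

The map $x\mapsto\mathbb E(\widetilde x_k\mid\widetilde x_0=x)$ is $a^k$-Lipschitz. By Cauchy–Schwarz and (F2),
$$\mathbb E\langle\widetilde x_0-m(y),\widetilde x_k-m(y)\rangle\le a^k\sigma^2d.$$
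Since $n(1-a)\ge\ell/2$ and $\lambda^2\sigma^2=4\ell^2/n$,

$$\lambda^2\operatorname{Var}\widetilde x\le\frac{2\lambda^2\sigma^2d}{n(1-a)}\le\frac{16\ell d}n.$$

Finally, $\lambda^2\mathbb E\|y-\widetilde x_0\|^2\le\|\nabla\Psi(y)\|^2+\lambda^2\sigma^2d\le5\ell d$. Also $a^n\le2^{-\ell}$, because $n\ge\ell$. Thus $\lambda^2\mathbb E\|\bar x-\widetilde x\|^2\le5\ell d\,4^{-\ell}\le\beta^2$. ∎

## Appendix B: Proof of Theorem 1

First suppose that all draws are exact. Let

$$e_s=\lambda(y_s-\bar x_s)-\nabla\Psi(y_s).$$

The machines are independent given the past. By Lemma 3, the conditional mean of $e_s$ has norm at most $\beta$, and its conditional second moment is at most $32\ell d/(Mn)+2\beta^2\le V$.

For $s<R$, put $A_s=s(s+1)/2$ and $\Delta_s=z_s-z_{s-1}$. Then $A_s\theta_s=s$, $A_s\theta_s^2\le2$ and $w_s-y_s=\theta_s\Delta_s$. Smoothness and convexity yield

$$A_s\Psi(w_s)\le A_{s-1}\Psi(w_{s-1})+s\Psi(x^*)+s\langle\nabla\Psi(y_s),z_s-x^*\rangle+\lambda\|\Delta_s\|^2.$$

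The projection step gives

$$s\langle\nabla\Psi(y_s)+e_s,z_s-x^*\rangle\le\frac{\|z_{s-1}-x^*\|^2-\|z_s-x^*\|^2-\|\Delta_s\|^2}{2\gamma}.$$

The terms involving $e_s$ satisfy

$$-s\langle e_s,\Delta_s\rangle\le\gamma s^2\|e_s\|^2+\frac{\|\Delta_s\|^2}{4\gamma},\qquad -s\,\mathbb E\langle e_s,z_{s-1}-x^*\rangle\le2s\beta.$$

Since $\lambda\le1/(4\gamma)$, the terms in $\|\Delta_s\|^2$ have a nonpositive total. Summing over $s<R$ and dividing by $A_{R-1}\ge R^2/4$ gives

$$\mathbb E\Psi(w_{R-1})-\Psi(x^*)\le\frac2{\gamma R^2}+\gamma RV+2\beta\le\frac{8\lambda}{R^2}+3\sqrt{\frac VR}+2\beta.$$

The last anchor is $y_R=w_{R-1}$. By (5), convexity and Lemma 3, $\mathbb EF(\widehat x)\le\mathbb E\Psi(w_{R-1})+\beta/\lambda$. The parameter choices give $1/\lambda\le n$ and

$$\frac\lambda{4R^2}=T\Gamma=\frac1R\min\big\{\ell^{1/2}(d/n)^{1/4},\ \ell^{3/2}(d/n)^{1/2}\big\}.$$

With Lemma 2, we obtain

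$$\mathbb EF(\widehat x)-F^*\le33T\Gamma+3\sqrt{V/R}+\frac3{MKR}.$$

By Lemma 1, the actual algorithm can be coupled to agree with the exact one, except with probability at most

$$MR\big(12ne^{-\ell}+2e^{-n/2}\big)\le\frac1{MKR}.$$

Its error never exceeds $2$, because $\widehat x\in\mathcal X$. Since $n\ge K/240$, the theorem follows. ∎

## Appendix C: Proofs of Lemma 4 and Theorem 2

**Proof of Lemma 4.** Condition on the procedure's random seed. At step $k$, add to the transcript an extra observation, $U_kv$ plus independent standard Gaussian noise, which the procedure ignores.

Define a reference law $\mathbb Q$ under which $v$ is uniform and independent of the transcript. Under $\mathbb Q$, the two observations at step $k$ are

$$h_k(u_{k-1})+Z_k\qquad\text{and}\qquad U_ku_{k-1}+Z_k',$$

where $Z_k,Z_k'$ are independent standard Gaussians, $u_0=0$, and $u_k=u_{k-1}+\frac4mU_k^\top Z_k'$. Each $u_k$ is a function of the transcript.

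Let $\Delta_k=h_k(v)-h_k(u_{k-1})$ and $\Delta_k'=U_k(v-u_{k-1})$. Since $\|\Delta_k\|\le\|\Delta_k'\|$,

$$\frac{d\mathbb P}{d\mathbb Q}=\exp\sum_k\Big(\langle\Delta_k,Z_k\rangle+\langle\Delta_k',Z_k'\rangle-\frac{\|\Delta_k\|^2+\|\Delta_k'\|^2}2\Big)\le e^{\sum_k(\langle\Delta_k,Z_k\rangle-\|\Delta_k\|^2)}\,e^{\sum_k\langle\Delta_k',Z_k'\rangle}.$$

The square of the first factor on the right has $\mathbb Q$-mean one. For $\mathcal A=\{\|\Pi_Ev\|>\rho\}$, Cauchy–Schwarz therefore gives

$$\mathbb P(\mathcal A)^2\le\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal A}\,e^{2\sum_k\langle\Delta_k',Z_k'\rangle}\Big].\tag{6}$$

Telescoping $\|v-u_k\|^2$ shows that

$$2\sum_k\langle\Delta_k',Z_k'\rangle=\frac m2\langle v,u_J\rangle-\frac m4\|u_J\|^2+\frac4m\sum_k\|U_k^\top Z_k'\|^2.$$

Fix the transcript and integrate over $v$. By (F1), $\mathbb E_ve^{m\langle v,u_J\rangle-m\|u_J\|^2/2}\le1$. A union bound over a basis of $E$ gives $\mathbb E_v\mathbf 1_{\mathcal A}\le4e^{-\rho^2m/4}$. By Cauchy–Schwarz again,

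$$\mathbb E_v\Big[\mathbf 1_{\mathcal A}\,e^{\frac m2\langle v,u_J\rangle-\frac m4\|u_J\|^2}\Big]\le2e^{-\rho^2m/8}.$$

Let $s_i$ be the singular values of $U_k$. Given the past, the mean of $e^{4\|U_k^\top Z_k'\|^2/m}$ is $\prod_i(1-8s_i^2/m)^{-1/2}$. This is at most $e^{8\alpha}$, because $8s_i^2/m\le1/2$. Thus (6) is at most $2e^{8\alpha J-\rho^2m/8}$, and taking square roots proves the lemma. ∎

**Proof of Theorem 2.** By scaling, it suffices to treat $B=1$ and $G=6$.

*Step 1: Parameters.* Set $N=R+1$ and

$$g=2^{-11}\min\Big\{1,\frac{D^{1/4}}{\sqrt N},\frac{D^{1/2}}{\sqrt N}\Big\},\qquad \rho=\min\Big\{\frac1{4\sqrt N},\frac1{Ng}\Big\},\qquad b=2g\rho,$$

$$\varepsilon=\frac g{\sqrt N},\qquad \delta=\frac\varepsilon{8N},\qquad \kappa=\frac\varepsilon{8\sqrt N}.$$

These choices satisfy

$$Nb\le2,\qquad Nb\rho\le g/8,\qquad \rho\sqrt D\ge2^9g,\qquad \kappa^2\le\delta/8,\qquad \varepsilon\ge2^{-12}\Lambda.\tag{7}$$

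For large $C$, the hypothesis also gives $d\ge\max\{2N,50\}$.

*Step 2: The losses.* Let $v_1,\dots,v_N$ be a uniformly random orthonormal family, and write $t_i=t_i(x)=\langle v_i,x\rangle$.

Let $\phi(t)=\sqrt{\kappa^2+t^2}$ on $[-\kappa^2,\kappa^2]$, extended by its tangent lines. It is positive, convex and $\kappa$-Lipschitz. The function $\chi(t)=\kappa^2+t^2-\phi(t)^2$ is $C^1$, vanishes on $[-\kappa^2,\kappa^2]$, and has $\chi''\in[0,2]$ elsewhere. Hence $\chi'$ is $2$-Lipschitz and $|\chi'(t)|\le2|t|$.

For $j\le N$, define the wall

$$\omega_j(x)=\Big(\|x\|^2+N\kappa^2-\sum_{i\le j}\chi(t_i)\Big)^{1/2}=\Big(\Big\|x-\sum_{i\le j}t_iv_i\Big\|^2+\sum_{i\le j}\phi(t_i)^2+(N-j)\kappa^2\Big)^{1/2}.$$

The second form is the Euclidean norm of a vector of nonnegative convex functions. It shows that $\omega_j$ is convex and $1$-Lipschitz. For $1\le i\le j$, put

$$P_i^j(x)=gt_i(x)+(N-i)b\,\omega_j(x)-i\delta,\qquad P_i=P_i^N,\qquad P_0(x)=4(\|x\|-1)_+-\varepsilon/2.$$

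Draw independently $\eta_0\sim N(0,1)$, $\eta_1,\dots,\eta_N\sim N(0,N/d)$ and $\zeta\sim N(0,I/d)$. For $i\ge1$, replace $\eta_i$ by zero if $|\eta_i|>\delta/4$. Replace $\zeta$ by zero if $\|\zeta\|>2$. With $\xi=(\eta,\zeta)$, define

$$f(x;\xi)=\max\Big\{P_0(x),\ \max_{1\le i\le N}\big(P_i(x)+\eta_i\big)\Big\}+\langle\zeta,x\rangle+\eta_0.$$

Every loss is convex and $6$-Lipschitz, and all noise variables have mean zero. We record three properties.

**(a)** At $x^\circ=-N^{-1/2}\sum_iv_i$, we have $\omega_N(x^\circ)\le\kappa\sqrt N+\kappa\le\varepsilon/4$. Thus $P_i(x^\circ)+\eta_i\le-\varepsilon/2$ for every $i\ge1$, and $F^*\le-\varepsilon/2$. On the other hand, if $|t_N(x)|\le\kappa^2$, then $F(x)\ge P_N(x)\ge-\kappa^2-N\delta\ge-\varepsilon/4$.

**(b)** Call $x$ *far* if $\|x\|>5$, and *near* otherwise. At a far point, $P_i(x)+\eta_i\le3\|x\|+\varepsilon/4\le P_0(x)$ for all $i\ge1$.

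**(c)** Fix $j$, and let $y$ be the component of $x$ orthogonal to $v_1,\dots,v_{j-1}$. If $|t_j|\le\rho\|y\|$, then

$$\omega_j(x)\ge\sqrt{1-\rho^2}\,\|y\|\ge\|y\|/1.1.\tag{8}$$

Suppose also that $|t_i|\le\kappa^2$ for all $i>j$. Then $\omega_N(x)=\omega_j(x)$, and for $i>j$,

$$P_j(x)-P_i(x)\ge-g\rho\|y\|-\kappa^2+b\,\omega_j(x)+\delta\ge\delta/2\ge\eta_i-\eta_j.$$

So the pieces after the $j$-th do not affect the maximum.

*Step 3: An idealized run.* Run the algorithm with the following oracle in round $j$, using the untruncated Gaussian variables. At a far point it returns $P_0(x)+\langle\zeta,x\rangle+\eta_0$. At a near point it returns

$$\max\Big\{P_0(x),\ \max_{1\le i\le j}\big(P_i^j(x)+\eta_i\big)\Big\}+\langle\zeta,x\rangle+\eta_0.$$

The first $j$ rounds of this run depend on the hidden vectors only through $v_1,\dots,v_j$.

For a query $(x,x')$ in round $j$, let $y,y'$ be the components orthogonal to $v_1,\dots,v_{j-1}$, and let $E=\operatorname{span}(y,y')$. Consider three events in the idealized run:

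1. No noise variable exceeds its truncation level.
2. Every near point queried in any round $j$ has $|t_i|\le\kappa^2$ for all $i>j$, and $|t_N(\widehat x)|\le\kappa^2$.
3. Every query in any round $j$ has $\|\Pi_Ev_j\|\le\rho$.

Couple the true and idealized runs through the same seeds and Gaussian variables. If all three events hold, then (b), (c) and induction over the queries show that the runs coincide. By (a), the error is then at least $\varepsilon/4$.

Let $Q=MKR$. By Gaussian tail bounds, event 1 fails with probability at most

$$Q\big(2Ne^{-\delta^2d/(32N)}+e^{-d/2}\big).\tag{9}$$

Given $v_1,\dots,v_j$ and the first $j$ rounds, each later $v_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. By (F1), event 2 fails with probability at most

$$2N(2Q+1)e^{-\kappa^4d/100}.\tag{10}$$

It remains to treat event 3.

*Step 4: Sensitivity to $v_j$.* Fix a round $j$ and a machine. Condition on $v_1,\dots,v_{j-1}$ and all earlier rounds. Then $v_j$ is uniform on the unit sphere of a space of dimension $m=d-j+1\ge d/2$.

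For a given query, the values $P_i^j(x)$ and $P_i^j(x')$ depend on $v_j$ only through $p=\Pi_Ev_j$. Regard them as functions of $p$ on the disc $\{p\in E:\|p\|\le\rho\}$. Every point of this disc is the projection of a possible $v_j$. Hence (8) and the $1$-Lipschitz property of $\omega_j$ hold for each such $p$, along the whole segment $[x,x']$. We have

$$\nabla_pP_i^j(x)=g\mathbf 1_{\{i=j\}}\,y-(N-i)b\,q(x),\qquad q(x)=\frac{\chi'(\langle p,y\rangle)\,y}{2\omega_j(x)}.$$

By (8), $\|q(x)\|\le1.1\rho\|y\|$. Differentiating the three factors of $q$ along $[x,x']$ bounds its Lipschitz constant there by

$$\rho\,\sup\Big(\frac{\|y\|}{\omega_j}+\frac{\|y\|}{\omega_j}+\frac{\|y\|^2}{\omega_j^2}\Big)\le4\rho.$$

Using $Nb\rho\le g/8$, we obtain for near $x$ that

$$\|\nabla_pP_i^j(x)\|\le6g,\qquad \big\|\nabla_p\big(P_i^j(x')-P_i^j(x)\big)\big\|\le2g\|x'-x\|.\tag{11}$$

*Step 5: Reduction to Lemma 4.* We simulate each idealized answer with at most two observations. If both points are far, the answer does not involve $v_j$. Otherwise, order the pair so that $x$ is near.

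The first observation is the vector

$$W=\big(P_i^j(x)+\eta_i\big)_{1\le i\le j},$$

whose noise has standard deviation $\sqrt{N/d}$ in each coordinate. The simulator draws $S=\langle\zeta,x\rangle+\eta_0$ by itself. Together, $W$ and $S$ determine the answer at $x$.

Given $S$, the variable $\langle\zeta,x'-x\rangle$ is independent of $(W,v_j)$ and is Gaussian with known mean and variance. The variance is

$$\frac{\|x'-x\|^2}d-\frac{\langle x,x'-x\rangle^2/d^2}{1+\|x\|^2/d}\ge\frac{\|x'-x\|^2}{2d}.$$

If $x'$ is far or equals $x$, the simulator needs nothing more. Otherwise the answer at $x'$ is

$$\max\Big\{P_0(x'),\ \max_{1\le i\le j}\big(W_i+P_i^j(x')-P_i^j(x)\big)\Big\}+S+\langle\zeta,x'-x\rangle.$$

With $W$ and $S$ fixed, this is a known function of $p$ plus Gaussian noise. It is the second observation.

In both mean functions, replace $p$ by its projection onto the disc of radius $\rho$. This defines them on the whole $m$-dimensional space. It also leaves the run unchanged up to and including the choice of the first query that violates event 3.

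Now rescale each observation to have unit noise. By (11), both satisfy the hypothesis of Lemma 4 with

$$U=6g\sqrt d\,\Pi_E,\qquad \|U\|_F^2\le72g^2d\le144g^2m.$$

We may take $\alpha=144g^2\le1/16$ and $J=2K$. For each query, Lemma 4 and (7) bound the probability of $\|\Pi_Ev_j\|>\rho$ by

$$2\exp\big(1152g^2K-\rho^2d/32\big)\le2e^{-\rho^2d/64}.$$

A union bound over queries, machines and rounds shows that event 3 fails with probability at most

$$2Qe^{-\rho^2d/64}.\tag{12}$$

*Step 6: Conclusion.* We have $\rho\ge1/(4N)$ and $\varepsilon^2\le1/N$. Every exponent in (9), (10) and (12) therefore has magnitude at least $cd\varepsilon^4/N^2$. Since $\varepsilon\ge2^{-12}\Lambda$, the dimension hypothesis makes the total failure probability at most $1/2$.

The error is always nonnegative, so its expectation over the hidden vectors and the run is at least $\varepsilon/8$. Some fixed choice of $v_1,\dots,v_N$ attains this bound. ∎

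## Appendix D: Proof of Corollary 1

By (4), $\Lambda=\sqrt{D/(RM^\star)}\le1$. Hence

$$\varepsilon^\star=\max\Big\{\Lambda,\ \min\big\{1,\sqrt{D/(MR)}\big\}\Big\}.$$

*Upper bound.* Any point of $\mathcal X$ has error at most $2GB$. It therefore suffices to attain $C\ell^{3/2}GB(\Lambda+\sqrt{D/(MR)})$.

- If $\Lambda=R^{-1/2}$, use (3).
- If $R=1$, then $\Lambda=\min\{1,\sqrt D\}$, and (2) or the trivial bound suffices.
- If $K<120\ell$, then $d^{1/4}\le\sqrt{120\ell}\,\min\{D^{1/4},D^{1/2}\}$, so (3) again suffices.

Theorem 1 covers every remaining case.

*Lower bound.* If $\varepsilon^\star=\Lambda$, apply Theorem 2. Otherwise, note that a $(1,MKR,1)$-algorithm can simulate any $(M,K,R)$-algorithm. For those parameters, the quantity (4) equals $\min\{1,\sqrt{d/(MKR)}\}=\varepsilon^\star$. The dimension hypothesis of Theorem 2 holds, and the theorem gives the claim. ∎
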